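# The Destiny Threshold of Refinement HMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral algorithm for refinement HMMs assumes that four views of the hidden state are informative: the past, the present, the future, and a two-sided view called the destiny. We determine what the destiny guarantees on its own. Let σ be the smallest squared canonical correlation between the hidden state and destiny features of bounded radius. In the worst case, the information that a model can carry unseen across an arbitrarily long stretch of labeled data is exactly $\log(\lceil 1/\sigma\rceil-1)$. This yields a sharp threshold for learning. For $\sigma\ge 1/2$, counting short substrings learns the model in quasi-polynomial time, and in polynomial time if each symbol has boundedly many successors, with no other rank condition. For every $\sigma<1/2$, learning is as hard as noisy parity and takes exponential time in the statistical query model.

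## 1 Introduction

A refinement HMM (R-HMM) models a labeled sequence by attaching a hidden state $h_i$ to each label $a_i$. Training data contain the labels and the observations $x_i$, so a learner sees $h_i$ only through its surroundings. Stratos et al. (2013) divide these surroundings into four views. Three of them are familiar: the past, the present and the future. The fourth is the *destiny*, which consists of everything in the labeled sequence except $x_i$. Their spectral algorithm requires each view to have full rank as a measurement of the hidden state.

The destiny contains the whole past and nearly the whole future, so it can have full rank when none of the other views does. This paper asks what follows from that condition alone.

For the present, the answer is well understood. Any fixed bound on the conditioning of the emission matrix makes a model forget its distant past at an exponential rate, and short contexts then suffice for learning (Golowich et al., 2022a; 2022b). We show that the destiny behaves differently, because the value of the constant matters.

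Say that the destiny has *strength* σ if features from a bounded window explain at least a fraction σ of the second moment of every function of the hidden state. By the *memory* of a model we mean the information that its past and future share, given a long observed stretch between them. The results are as follows. In the last column, the number of hidden states, the window radius and the number of successors of each symbol are constants.

| Strength | Largest memory at long range | Learning in total variation |
|---|---|---|
| $\sigma\ge\frac12$ | $0$ | polynomial time |
| $\frac1{r+1}\le\sigma<\frac1r$, for an integer $r\ge2$ | $\log r$ | as hard as noisy parity |

When the number of successors is unbounded, our algorithm takes quasi-polynomial time. We prove a statistical query lower bound of the same order for every $\sigma<1$.

The upper bounds hold because too many disjoint hidden paths cannot all agree often with one local decoder. For the lower bounds we build models in which the two neighboring labels are informative about every fixed function of the hidden state, while a message passes through that state without any loss or leakage. This is possible because the function that carries the message changes with the context.

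## 2 Related Work

Spectral guarantees for HMMs rest on rank conditions for one-sided views (Hsu et al., 2012). Some condition is needed, since probabilistic automata and HMMs can encode noisy parity (Kearns et al., 1994; Mossel and Roch, 2006). We reuse their idea of accumulating a parity in the hidden state. In those examples a bounded window in the middle of the sequence says nothing about the accumulated bit, so the destiny has strength zero. Conditional queries remove the hardness (Kakade et al., 2023; Liu and Moitra, 2025), but we use only independent samples.

The closest positive results are those of Golowich et al. (2022a; 2022b), which also cover controlled models. They assume that the emission matrix satisfies $\|Ob-Ob'\|_1\ge\gamma\|b-b'\|_1$ for all state distributions $b,b'$. From this they obtain exponential forgetting and quasi-polynomial learning for every constant $\gamma>0$. Earlier, van Handel (2009) showed that observability from the future implies forgetting. Our results apply to models that are not observable in either sense, and they show that the two-sided analogue of these theorems fails below one half. Sharan et al. (2018) show that substring counts predict any HMM well on average over positions. We use the same kind of estimator for the stronger goal of learning the distribution of whole sequences.

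Models that never forget go back to Kaijser (1975). Chigansky and van Handel (2010) characterize forgetting for a fixed ergodic model. Travers (2014) and Lember and Sova (2021) prove exponential rates under conditions on the support of the model, with rates that depend on its transition probabilities. Our rate is uniform over the class. The integer $r$ in our bounds resembles the class degree of a factor code (Allahbakhshi and Quas, 2013). Rebeschini and van Handel (2015) find a different phase transition in filtering, for infinite-dimensional states. We know of no earlier threshold for a two-sided condition.

## 3 The Destiny of an R-HMM

This section fixes notation, defines strength and memory, and states the main theorem.

### 3.1 Notation

Let $[n]=\{1,\dots,n\}$ and $y_{i:j}=(y_i,\dots,y_j)$. The integers modulo $r$ are $\mathbb Z_r$. Entropy, mutual information and total variation distance are $\mathrm H$, $\mathrm I$ and $\mathrm{TV}$. Logarithms are natural, and

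$$\mathrm{kl}(\beta\|\alpha)=\beta\log\frac\beta\alpha+(1-\beta)\log\frac{1-\beta}{1-\alpha}.$$

### 3.2 The Model

An R-HMM has labels $[l]$, hidden states $[m]$ and observations $[n]$. It draws its first *state* $(a,h)$ from $\pi(a,h)$. In state $(a,h)$ it emits $x$ with probability $o(x|a,h)$. It then moves to $(a',h')$ with probability $t(a',h'|a,h)$ or stops with probability $f(*|a,h)$. We assume that every state is reachable and that sequences end with probability one. The length of a sequence is $N$. We write $p$ for the distribution of *skeletal sequences*, which consist of the labels and observations only.

To speak of a typical position, join independent sequences end to end with the stop symbol $*$ between them. This gives an irreducible Markov chain of states $s_i\in([l]\times[m])\cup\{*\}$. We take its stationary version, indexed by $i\in\mathbb Z$. The visible *symbol* is $y_i=(a_i,x_i)$, and $y_i=a_i=*$ when $s_i=*$.

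This convention gives equal weight to every position in a corpus. Stratos et al. instead draw one position from each sequence. The two conventions agree when $N$ is fixed, as it is in all our lower bounds. When $N$ varies, their weight $1/N$ couples the past to the future, which we wish to avoid.

### 3.3 Strength and Memory

The *destiny of radius* $k\ge1$ is

$$D_i=(y_{i-k:i-1},\;a_i,\;y_{i+1:i+k}).$$

For a feature function $\upsilon$ on $D_i$ and a label $a$, define three matrices:

- $W^a$ has columns $\mathbf E[\upsilon(D_i)\mid a_i=a,h_i=h]$, for $h\in[m]$.
- $\Gamma^a$ is diagonal, with entries $P(h_i=h\mid a_i=a)$.
- $S^a=\mathbf E[\upsilon(D_i)\upsilon(D_i)^\top\mid a_i=a]$.

The destiny condition of Stratos et al. is that $W^a$ has rank $m$. Its quantitative form, invariant under rescaling of the features, is

$$(\Gamma^a)^{1/2}(W^a)^\top(S^a)^+W^a(\Gamma^a)^{1/2}\succeq\sigma\,\mathrm{Id}.$$

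This says that projecting any function of $h_i$ onto the span of the features keeps at least a fraction σ of its second moment. The largest possible span consists of all functions of $D_i$, which leads to the following definition.

**Definition.** *For $0<\sigma<1$, the class $\mathcal R(m,k,\sigma)$ consists of the R-HMMs with $m$ hidden states, and any $l$ and $n$, such that for all labels $a$ and all $\varphi:[m]\to\mathbb R$,*

$$\mathbf E\big[\,\mathbf E[\varphi(h_i)\mid D_i]^2\;\big|\;a_i=a\big]\;\ge\;\sigma\,\mathbf E[\varphi(h_i)^2\mid a_i=a].\tag{1}$$

*The memory of an R-HMM at distance $L$ is*

$$\mathrm{Mem}_L=\mathrm I(y_{\le0}\,;\,y_{>L}\mid y_{1:L}).$$

Every R-HMM has $\mathrm{Mem}_L\le\log m$. The main theorem replaces $m$ by an integer that depends only on σ.

**Theorem 3.1.** *For every $k\ge1$ and $0<\sigma<1$,*

$$\sup_m\;\limsup_{L\to\infty}\;\sup_{\mathcal R(m,k,\sigma)}\mathrm{Mem}_L\;=\;\log\big(\lceil1/\sigma\rceil-1\big).$$

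Put $r=\lceil1/\sigma\rceil-1$, so that $\frac1{r+1}\le\sigma<\frac1r$. Section 4 proves the upper bound and section 5 proves the lower bound.

A bound on the radius is necessary. Take a hidden running sum of the labels modulo $m$, whose first and last values are displayed. The full past determines the hidden state, yet the memory approaches $\log m$ for long sequences.

## 4 An Upper Bound on Memory

A *decoder of accuracy* α is a randomized rule that computes a guess $\hat s_i$ from $D_i$, with $P(\hat s_i=s\mid s_i=s)\ge\alpha$ for every state $s$. The first step turns strength into accuracy.

**Lemma 4.1.** *There is a number $\alpha(m,\sigma)>\sigma$ such that every model in $\mathcal R(m,k,\sigma)$ has a decoder of accuracy $\alpha(m,\sigma)$.*

Now fix $L\ge2k+1$ and let

$$\nu=\left\lfloor\frac{L+1}{k+1}\right\rfloor-1.$$

Run the decoder, with independent randomness, at the *checkpoints* $i_j=j(k+1)$ for $j\in[\nu]$. Each $D_{i_j}$ is a function of $y_{1:L}$. The errors of the decoder are dependent, and the chain may mix arbitrarily slowly. The number of correct guesses nevertheless obeys a Chernoff bound with half the usual exponent.

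**Lemma 4.2.** *Let $Z$ be the number of checkpoints at which a decoder of accuracy α is correct. For $0<\beta<\alpha<1$,*

$$P(Z\le\beta\nu)\le\exp\!\big(-\tfrac\nu2\,\mathrm{kl}(\beta\|\alpha)\big).$$

Both lemmas are proved in the appendix. For the rest of this section, take a model in $\mathcal R(m,k,\sigma)$ and an integer $r\ge1$ with $\sigma\ge\frac1{r+1}$. By lemma 4.1 there is a decoder of accuracy $\alpha\in(\frac1{r+1},1)$, where α depends only on $m$ and σ. If $\sigma>\frac1{r+1}$, we may take $\alpha=\sigma$, which does not depend on $m$. Set

$$\delta_L=\exp\!\Big(-\tfrac\nu2\,\mathrm{kl}\big(\tfrac1{r+1}\big\|\alpha\big)\Big).\tag{2}$$

**Proposition 4.1.** *There is a random nonempty set Λ of at most $r$ states, defined jointly with $(s_{1:L},y_{1:L})$, such that Λ is independent of $s_1$ given $y_{1:L}$ and $P(s_L\notin\Lambda)\le\delta_L$.*

*Proof.* Given $y_{1:L}$, the states $s_1,\dots,s_L$ form an inhomogeneous Markov chain. We represent it by random maps, as in coupling from the past (Propp and Wilson, 1996).

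First draw $y_{1:L}$. Given these symbols, independently draw $s_1$, the guesses at the checkpoints, and maps $F_1,\dots,F_{L-1}$. Here $F_i(s)$ has the conditional law of $s_{i+1}$ given $s_i=s$ and $y_{1:L}$. Setting $s_{i+1}=F_i(s_i)$ gives the correct joint law of the states, symbols and guesses.

The maps define a trajectory from each possible initial state. Call a trajectory *good* if it agrees with the guesses at more than $\nu/(r+1)$ checkpoints. Let Λ be the set of endpoints of good trajectories, or $\{*\}$ if there are none. This set is computed without using $s_1$.

Two trajectories that meet stay together. Trajectories with distinct endpoints therefore agree with the guesses at disjoint sets of checkpoints, and so $|\Lambda|\le r$. By lemma 4.2, the true trajectory is good with probability at least $1-\delta_L$. □

**Theorem 4.1.** *If $\sigma\ge\frac1{r+1}$, every model in $\mathcal R(m,k,\sigma)$ satisfies*

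$$\mathrm{Mem}_L\le\log r+\delta_L\log\frac{em}{\delta_L}.$$

*Proof.* Given $y_{1:L}$, the variables $y_{\le0},\,s_1,\,s_L,\,y_{>L}$ form a Markov chain. Together with the conditional independence of Λ and $s_1$, this gives

$$\mathrm{Mem}_L\le\mathrm I(s_1;s_L,\Lambda\mid y_{1:L})=\mathrm I(s_1;s_L\mid\Lambda,y_{1:L})\le\mathrm H(s_L\mid\Lambda,y_{1:L}).$$

Let $\delta=P(s_L\notin\Lambda)$. The indicator of this event has entropy at most $\delta\log(e/\delta)$. Given Λ and $y_{1:L}$, the state $s_L$ has at most $m$ possible values when the event occurs and at most $r$ otherwise. The last entropy is thus at most $\log r+\delta\log(em/\delta)$, which increases with δ on $[0,1]$. □

Since $\delta_L\to0$ uniformly over the class, the upper bound in theorem 3.1 follows.

## 5 Models That Attain the Bound

We first design one step of the model, and then chain copies of it.

### 5.1 Relays

A *relay* over $\mathbb Z_r$ passes a message $b\in\mathbb Z_r$ through a hidden state $h\in[m]$ in two stages.

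- **Write.** Draw a record $U$ independently of $b$. Then draw $h$ from a law that depends on $(U,b)$.
- **Read.** Draw a record $V$ and an output $b'\in\mathbb Z_r$ from a law that depends only on $h$.

The records take finitely many values. A *θ-noise* is a random element of $\mathbb Z_r$ that is set to zero with probability θ and is drawn uniformly otherwise.

**Definition.** *A relay has fidelity θ if the law of $(U,V)$ does not depend on $b$ and, for some function Δ, the error $b'-b-\Delta(U,V)$ is a θ-noise independent of $(b,U,V)$. It has strength σ if, for uniform $b$, the state $h$ is uniform and*

$$\mathbf E\big[\mathbf E[\varphi(h)\mid U,V]^2\big]\ge\sigma\,\mathbf E[\varphi(h)^2]\quad\text{for all }\varphi.$$

Fidelity requires the records to say nothing about the message. Strength requires them to say something about every function of the state that carries it. The next proposition shows that the two requirements are compatible.

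**Proposition 5.1.** *For every integer $r\ge2$ and every $\sigma<1/r$, there is a relay over $\mathbb Z_r$ with fidelity 1 and strength σ.*

*Proof.* The hidden states form a group $G=\mathbb Z_r^\kappa$. We need a $q\times q$ array of elements $g_{uv}\in G$ with two properties.

(A) For each $(u,v)$, the $2q-1$ entries in row $u$ or column $v$ satisfy no nontrivial linear relation over $\mathbb Z_r$.

(B) Every character of $G$ equals 1 on at least a fraction σ of the entries.

*Existence.* Take $\kappa=\lceil3q\log_2r\rceil$ and choose the entries independently and uniformly. A nonzero multiple of a uniform element is uniform on a subgroup of size at least $2^\kappa$. A given nontrivial relation therefore holds with probability at most $r^{-3q}$, and (A) fails with probability at most $q^2r^{-q}$.

The kernel of a character has index at most $r$. By Hoeffding's inequality, (B) fails with probability at most $r^\kappa\exp(-2q^2(1/r-\sigma)^2)$. Both failure bounds tend to zero as $q$ grows, so a suitable array exists.

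*The relay.* Let $R_u$ and $C_v$ be the subgroups generated by row $u$ and column $v$. By (A), $R_u\cap C_v=\langle g_{uv}\rangle$, and this subgroup has order $r$.

Choose a representative in each coset of $R_u$. By (A), each $h\in G$ can be written uniquely as its representative plus $\sum_vc_vg_{uv}$. Put $\mathrm{in}_u(h)=\sum_vc_v$. Define $\mathrm{out}_v$ in the same way from column $v$. Then for all $u,v,h$,

$$\mathrm{in}_u(h+g_{uv})=\mathrm{in}_u(h)+1,\qquad\mathrm{out}_v(h+g_{uv})=\mathrm{out}_v(h)+1.\tag{3}$$

To write $b$, draw $u$ uniformly and a coset $A$ of $R_u$ uniformly, and record $U=(u,A)$. Then draw $h$ uniformly from $\{h\in A:\mathrm{in}_u(h)=b\}$. By (3), this set has $|R_u|/r$ elements.

To read, draw $v$ uniformly, record $V=(v,\,h+C_v)$, and output $b'=\mathrm{out}_v(h)$.

*Fidelity.* Consider records $(u,A)$ and $(v,A')$. If $A\cap A'$ is empty, they never occur together. Otherwise $A\cap A'$ is a coset of $\langle g_{uv}\rangle$. By (3), $\mathrm{in}_u$ takes each value exactly once on this coset. The pair of records therefore has probability $r/(q^2|G|)$ for every $b$. Also by (3), $\mathrm{out}_v-\mathrm{in}_u$ is constant on the coset. Call this constant $\Delta(U,V)$. Then $b'=b+\Delta(U,V)$.

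*Strength.* For uniform $b$, the triple $(u,v,h)$ is uniform. Hence $\mathbf E[\varphi(h)\mid U,V]$ is the average of φ over $h+\langle g_{uv}\rangle$. This averaging fixes a character χ if $\chi(g_{uv})=1$ and annihilates it otherwise. By Parseval's identity and (B),

$$\mathbf E\big[\mathbf E[\varphi(h)\mid U,V]^2\big]=\sum_\chi|\hat\varphi(\chi)|^2\,P\big(\chi(g_{uv})=1\big)\ge\sigma\,\mathbf E[\varphi(h)^2].\qquad\square$$

For a small example, take $r=2$ and $q=3$. Let $G\cong\mathbb Z_2^8$ be generated by the nine entries, subject only to $g_{11}+g_{22}+g_{33}=0$. A row and a column together contain at most two diagonal entries, so (A) holds. No character equals $-1$ on all three diagonal entries, so (B) holds with $\sigma=1/9$.

If we allow the message to decay, the strength can be arbitrarily close to one.

**Proposition 5.2.** *For $0<\gamma<1$, there is a relay over $\mathbb Z_2$ with four hidden states, fidelity $(1-\gamma)^2$ and strength $\gamma^4$.*

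*Proof.* The state is a pair of bits $h=(h^1,h^2)$, and $U$ is a uniform bit. Each stage tosses its own coin, which shows heads with probability γ. Below, a fresh bit is uniform and independent of all earlier variables.

- **Write.** On heads, set $h^1=U$ and let $h^2$ be fresh. On tails, draw $h$ uniformly subject to $h^1+h^2=b$.
- **Read.** On heads, set $V=h^2$ and let $b'$ be fresh. On tails, let $V$ be fresh and set $b'=h^1+h^2$.

For each $b$ and each outcome of the coins, $(U,V)$ is uniform. Two tails give $b'=b$. Any other outcome makes $b'$ uniform and independent of $(U,V)$. This proves the fidelity, with $\Delta=0$.

For uniform $b$, the pairs $(U,h^1)$ and $(V,h^2)$ are independent, and each consists of uniform bits with correlation γ. Conditioning on $(U,V)$ sends the four characters of $h$ to the four characters of $(U,V)$, multiplied by $1,\gamma,\gamma,\gamma^2$. This proves the strength. □

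### 5.2 Chaining Relays

Fix a relay with fidelity θ and strength σ, integers $T,d\ge1$, a number $\theta_0\in(0,1]$, and a *secret* $w=(w_1,\dots,w_T)$ with $w_i\in\mathbb Z_r^d$. Generate a sequence as follows.

1. Draw $b_0\in\mathbb Z_r$, inputs $z_1,\dots,z_T\in\mathbb Z_r^d$, and $h_0,h_{T+1}\in[m]$, all independently and uniformly. Put $V_0=h_0$ and $U_{T+1}=h_{T+1}$.
2. For $i=1,\dots,T$, run the relay on the message $b_{i-1}+w_i\cdot z_i$. This produces $U_i$, $h_i$, $V_i$ and an output $b_i$.
3. Let $b_*$ be $b_T$ plus an independent $\theta_0$-noise.

The sequence has length $N=T+2$, and its labels are

$$a_0=(0,b_0,U_1),\qquad a_i=(i,V_{i-1},z_i,U_{i+1}),\qquad a_{T+1}=(T+1,V_T,b_*).$$

Each observation copies its label, except that the last one omits $b_*$. Labels of probability zero are discarded.

**Proposition 5.3.** *This process is an R-HMM in $\mathcal R(m,1,\sigma)$. The variables $b_0$, $V_0$, $U_{T+1}$, the inputs $z_i$ and the pairs $(U_i,V_i)$ for $i\in[T]$ are mutually independent, and their laws do not depend on $w$. Moreover,*

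$$b_*=b_0+w\cdot z+\sum_{i=1}^T\Delta(U_i,V_i)+\eta,\tag{4}$$

*where η is a $\theta_0\theta^T$-noise independent of all these variables.*

*Proof.* The state $(a_i,h_i)$ can be drawn from $(a_{i-1},h_{i-1})$ alone. Reading $h_{i-1}$ gives $V_{i-1}$ and $b_{i-1}$, which for $i=1$ are simply copied from the state. The record $U_i$ is part of $a_{i-1}$, and the remaining randomness is fresh. So the process is an R-HMM.

Let $\eta_i$ be the error of the $i$-th relay. The triple $(U_i,V_i,\eta_i)$ has the same law for every message. It is therefore independent of the variables in step 1 and of all earlier triples. Summing the errors gives (4), since a sum of independent noises is a noise whose parameter is the product of theirs.

The $i$-th message equals $b_0$ plus a function of the inputs and the earlier triples. It is thus uniform and independent of $a_i$. Hence $(U_i,h_i,V_i)$ is independent of $a_i$ and has the law used in the definition of strength. The labels $a_{i-1}$ and $a_{i+1}$ contain $U_i$ and $V_i$, so (1) holds for $i\in[T]$. At the two ends, the neighboring label displays the hidden state. Given any label the hidden state is uniform, so every state is reachable. □

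*Proof of the lower bound in theorem 3.1.* There is nothing to prove for $r=1$. For $r\ge2$, chain the relay of proposition 5.1 with $w=0$ and $\theta_0=1$. The number $m$ does not depend on $T$, and $\mathcal R(m,1,\sigma)\subseteq\mathcal R(m,k,\sigma)$.

Let $2\le L\le T$. With probability $(T-L+1)/(T+3)$, the window $y_{1:L}$ covers positions $j,\dots,j+L-1$ of one sequence, all of them in $[T]$. The window itself shows whether this happens. If it does, then

$$b_j=b_0+\sum_{i=1}^{j}\Delta(U_i,V_i)=b_*-\sum_{i=j+1}^{T}\Delta(U_i,V_i).$$

The first expression is a function of $y_{\le L}$ and the second is a function of $y_{\ge1}$. Given the window, $b_j$ is uniform, because $b_0$ is independent of all records and inputs. Therefore

$$\mathrm{Mem}_L\ge\frac{T-L+1}{T+3}\log r.$$

Letting $T\to\infty$ completes the proof. □

Chaining the relay of proposition 5.2 shows that a strong destiny implies none of the other three rank conditions. At an inner position, the write probabilities are orthogonal to $(-1)^{h^2}$ as functions of $h$. The read probabilities are orthogonal to $(-1)^{h^1}$. So for every choice of features the past and the future have rank at most three, while $m=4$. The present has rank one.

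## 6 The Estimation Algorithm

At or above the threshold, proposition 4.1 applies with $r=1$, and short contexts suffice. Figure 1 gives the estimator. The *context* $c(u)$ of a prefix $u$ consists of its last $\min(L,|u|)$ symbols.

> **Input:** $M$ independent skeletal sequences, each terminated by $*$, and a context length $L$.
>
> **Output:** a distribution $\hat p$ over skeletal sequences.
>
> **[Counting]** For each context $c$ and symbol $y$, count the prefixes in the data that have context $c$ and are followed by $y$. Divide by $M$ to obtain $\hat C(c,y)$.
>
> **[Normalization]** Set $\hat p(y|c)=\hat C(c,y)/\sum_{y'}\hat C(c,y')$. For unseen contexts, set $\hat p(*|c)=1$.

*Figure 1: The estimation algorithm.*

The *branching* $B\ge2$ is an upper bound on the number of symbols that can directly follow any one symbol, including $*$. One can always take $B=l\,n+1$. Let $\bar N$ be an upper bound on $\sqrt{\mathbf E[(N+1)^2]}$.

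**Theorem 6.1.** *Let $\sigma\ge1/2$, and let $\delta_L=(4\alpha(1-\alpha))^{\nu/4}$ be the quantity in (2) with $r=1$. For every model in $\mathcal R(m,k,\sigma)$,*

$$\mathbf E\,\mathrm{TV}(p,\hat p)\le\bar N\left(2\delta_L+\sqrt{\frac{3\,l\,n\,B^L}{M}}\right).$$

*In particular, expected error $\varepsilon\in(0,1)$ is reached with*

$$L=O\big(k\log(\bar N/\varepsilon)\big),\qquad M=l\,n\,B^{O(k\log(\bar N/\varepsilon))}.$$

*The constants depend only on σ when $\sigma>1/2$, and only on $m$ when $\sigma=1/2$.*

The proof is in the appendix. The running time is polynomial in the size of the data, so for bounded $B$ and $k$ it is polynomial in $l$, $n$, $\bar N$ and $1/\varepsilon$. The bound involves no mixing time, no minimum state probability and no singular value of the other three views. The algorithm does not need to know the destiny features.

The output is a Markov chain on the observed contexts, so the forward-backward algorithm computes its label marginals exactly. Choosing the label with the largest marginal minimizes the expected fraction of errors under $\hat p$. Under $p$, this rule is within $2\,\mathrm{TV}(p,\hat p)$ of the best possible error rate.

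## 7 Hardness of Learning

We give two kinds of lower bound. A *statistical query* learner (Kearns, 1998) makes $Q$ adaptive queries. Each query is a function from skeletal sequences to $[-1,1]$, and the answer is its expectation up to a tolerance τ. Lower bounds for such learners are unconditional. They concern methods that use the data only through averages, as moment methods and the algorithm of figure 1 do.

For unrestricted learners we use a reduction from *noisy parity*. In this problem one must find $w\in\mathbb Z_2^T$ from pairs $(z,\,w\cdot z+\eta)$, where $z$ is uniform and η is an independent bit that equals 1 with probability $1/4$. It is widely conjectured to need superpolynomial time.

**Theorem 7.1.**

*(a) Fix $\sigma<1/2$. There are constants $m$ and $B$ and, for each $N\ge3$, a family of length-$N$ models in $\mathcal R(m,1,\sigma)$ with branching $B$ and $l,n=O(N)$, with the following properties.*

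- *A statistical query learner that reaches total variation error $1/32$ with probability at least $1/2$ on every member has $Q\tau^{-2}\ge2^{N-3}-1$.*
- *A polynomial-time learner with the same guarantee, whose output probabilities can be evaluated in polynomial time, solves noisy parity in polynomial time.*

*(b) Fix $\sigma<1$. For each $d\ge1$ and each sufficiently small ε, there is a family in $\mathcal R(4,1,\sigma)$ with length $N=O(\log(1/\varepsilon))$, branching $B=2^{d+4}$ and $l,n\le NB$. A statistical query learner that reaches error ε with probability at least $1/2$ on every member has*

$$Q\tau^{-2}\ge B^{\Omega(\log(1/\varepsilon))}.$$

The proof, given in the appendix, applies (4) to the two relays. Part (a) shows that the constant $1/2$ in theorem 6.1 cannot be lowered. Part (b) shows that, for statistical query learners, the dependence on $B$ and ε in that theorem has the right order in the exponent at every fixed strength above the threshold.

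## 8 Conclusion

A destiny of strength σ and bounded radius limits the long-range memory of an R-HMM to $\log(\lceil1/\sigma\rceil-1)$, and this value is exact. The limit falls to zero at $\sigma=1/2$. From that point on, the destiny alone suffices for learning, and below it the model can hide a noisy parity.

Two questions remain open. The number of hidden states in proposition 5.1 grows as σ approaches $1/r$, and we have not determined the thresholds for a fixed small $m$. We also do not know whether strength above one half makes learning tractable when the learner is given destiny features of unbounded radius.

## Appendix

*Proof of lemma 4.1.* The destiny contains $a_i$, so only $h_i$ has to be guessed. Fix a label $a$ and condition on $a_i=a$. Let ρ be the random vector with $\rho_h=P(h_i=h\mid D_i)$. A first guess drawn from ρ has confusion matrix

$$K_{hh'}=\mathbf E[\rho_{h'}\mid h_i=h]=\mathbf E[\rho_h\rho_{h'}]\,/\,\Gamma^a_{hh}.$$

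This matrix is similar to $(\Gamma^a)^{-1/2}\,\mathbf E[\rho\rho^\top]\,(\Gamma^a)^{-1/2}$ and has the same diagonal. By (1), the latter matrix is at least $\sigma\,\mathrm{Id}$.

So $K$ lies in the set $\mathcal K$ of row-stochastic $m\times m$ matrices whose eigenvalues are real and at least σ, and whose diagonal entries are at least σ. This set is compact. The bound on the diagonal already gives accuracy σ.

To obtain a strict gain, pass the first guess through a second stochastic matrix $K'$. By the minimax theorem, the best accuracy obtainable in this way is

$$\mathrm{val}(K)=\max_{K'}\min_h\,(KK')_{hh}=\min_\lambda\sum_{h'}\max_h\lambda_hK_{hh'},$$

where λ ranges over distributions on $[m]$. This function is continuous in $K$. It is therefore enough to show that $\mathrm{val}(K)>\sigma$ on $\mathcal K$, and to let $\alpha(m,\sigma)$ be its minimum.

Suppose that the last sum is at most σ for some λ, with support $A$. Its $h'$-th term is at least $\lambda_{h'}K_{h'h'}\ge\sigma\lambda_{h'}$, so equality holds in every term. Thus $K_{hh}=\sigma$ for $h\in A$, and $K_{hh'}=0$ for $h\in A$ and $h'\notin A$.

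It follows that $K$ is block triangular and that its block on $A$ is stochastic. This block has the eigenvalue 1, and its other eigenvalues are at least σ. Its trace is therefore at least $1+(|A|-1)\sigma$. But its diagonal sums to $|A|\sigma$, which is smaller. This is a contradiction. □

*Proof of lemma 4.2.* The argument is a Markov chain version of Finner's (1992) inequality. Gavinsky et al. (2015) give the corresponding tail bound for functions of independent variables.

For $j=0,\dots,\nu$, let the segment $E_j$ consist of the states at positions $j(k+1),\dots,(j+1)(k+1)$ and the symbols strictly between the two endpoints. The segments form a Markov chain, and $E_j$ depends on $E_{j-1}$ only through their shared state $s_{i_j}$. The destiny $D_{i_j}$ is a function of $(E_{j-1},E_j)$.

Let $Z_j$ indicate a correct guess at checkpoint $i_j$. Fix $0<\mu\le1$ and put $A_j=\mathbf E[\mu^{Z_j/2}\mid E_{j-1},E_j]$. By Jensen's inequality and the accuracy of the decoder,

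$$\mathbf E[A_j^2\mid s_{i_j}]\le\mathbf E[\mu^{Z_j}\mid s_{i_j}]\le1-\alpha+\alpha\mu.$$

Define $\Phi_\nu=1$ and $\Phi_{j-1}=\mathbf E[A_j\Phi_j\mid E_{j-1}]$. Given all the segments, the guesses are independent. Hence $\mathbf E\mu^{Z/2}=\mathbf E\prod_jA_j=\mathbf E\Phi_0$. The Cauchy–Schwarz inequality gives

$$\Phi_{j-1}^2\le\mathbf E[A_j^2\mid E_{j-1}]\;\mathbf E[\Phi_j^2\mid s_{i_j}].$$

Condition this inequality on $s_{i_j}$ and then take expectations. The result is $\mathbf E\Phi_{j-1}^2\le(1-\alpha+\alpha\mu)\,\mathbf E\Phi_j^2$. Hence $\mathbf E\mu^{Z/2}\le(1-\alpha+\alpha\mu)^{\nu/2}$, and by Markov's inequality,

$$P(Z\le\beta\nu)\le\big(\mu^{-\beta}(1-\alpha+\alpha\mu)\big)^{\nu/2}.$$

Choosing $\mu=\frac{\beta(1-\alpha)}{\alpha(1-\beta)}$ makes the base equal to $\exp(-\mathrm{kl}(\beta\|\alpha))$. □

*Proof of theorem 6.1.* We bound the error from truncating the context, and then the error from sampling.

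*Truncation.* Proposition 4.1 with $r=1$ gives $\Lambda=\{\tilde s\}$. Let $P_s$ be the law of the next symbol after state $s$. Put

$$\tilde P=\mathbf E[P_{\tilde s}\mid y_{1:L}]=\mathbf E[P_{\tilde s}\mid s_1,y_{1:L}].$$

The law of $y_{L+1}$ given $(s_1,y_{1:L})$ is $\mathbf E[P_{s_L}\mid s_1,y_{1:L}]$. Its expected distance from $\tilde P$ is at most $P(s_L\ne\tilde s)\le\delta_L$.

The laws of $y_{L+1}$ given $y_{\le L}$ and given $y_{1:L}$ are both conditional expectations of this law. By convexity, each is within $\delta_L$ of $\tilde P$ in expectation. They are therefore within $2\delta_L$ of each other in expectation.

Let $p(u)$ be the probability that a sequence begins with $u$, where $u$ contains no stop symbol and may be empty. In the stationary process, the symbols since the last stop equal $u$ with probability $p(u)/\mathbf E[N+1]$. Define

$$C(c,y)=\mathbf E\,\hat C(c,y),\qquad C(c)=\sum_yC(c,y),\qquad p_L(y|c)=C(c,y)/C(c).$$

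Since successive sequences are independent, $p_L$ gives the law of $y_{L+1}$ given $y_{1:L}$. The bound above now reads

$$\sum_up(u)\,\mathrm{TV}\big(p(\cdot|u),\,p_L(\cdot|c(u))\big)\le2\bar N\delta_L.$$

*Sampling.* Couple $p$ and $\hat p$ optimally, one symbol at a time, and sum over the position of the first disagreement. This gives

$$\mathrm{TV}(p,\hat p)\le\sum_up(u)\,\mathrm{TV}\big(p(\cdot|u),\hat p(\cdot|c(u))\big)\le2\bar N\delta_L+\sum_cC(c)\,\mathrm{TV}\big(p_L(\cdot|c),\hat p(\cdot|c)\big).$$

For nonzero nonnegative vectors $v,v'$, the total variation distance between their normalizations is at most $\|v-v'\|_1/\|v\|_1$. So the last sum is at most $\|\hat C-C\|_1$. Unseen contexts satisfy this bound trivially.

At most $l\,n\,B^L$ pairs $(c,y)$ with $|c|=L$ can occur, and at most $B+\dots+B^L\le2B^L$ pairs with $|c|<L$. The counts from one sequence sum to $N+1$, so $\mathbf E\|\hat C-C\|_2^2\le\bar N^2/M$. By the Cauchy–Schwarz inequality,

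$$\mathbf E\|\hat C-C\|_1\le\bar N\sqrt{3\,l\,n\,B^L/M}.$$

This proves the error bound. To reach error ε, choose $L$ so that $\delta_L\le\varepsilon/(4\bar N)$, and take $M\ge12\,l\,n\,B^L\bar N^2/\varepsilon^2$. □

*Proof of theorem 7.1.* Chain a relay over $\mathbb Z_2$ as in section 5.2. Let $p_w$ be the law of the skeletal sequence under the secret $w$, and put $\bar\theta=\theta_0\theta^T$. Let $p_\circ$ be the law obtained when $b_*$ is replaced by a fresh bit. By proposition 5.3, $p_\circ$ does not depend on $w$, and

$$p_w=(1+\bar\theta\chi_w)\,p_\circ,\qquad\chi_w=(-1)^{\,b_*+b_0+w\cdot z+\sum_i\Delta(U_i,V_i)}.$$

The $2^{dT}$ functions $\chi_w$ are orthonormal under $p_\circ$. Distinct secrets give distributions at distance $\bar\theta/2$.

*Statistical queries.* We follow the argument of Kearns (1998) and Blum et al. (1994). Fix the learner's randomness, and answer each query by its expectation under $p_\circ$. By Bessel's inequality, each answer is invalid for at most $\tau^{-2}$ secrets. The resulting output is at distance less than $\bar\theta/4$ from at most one $p_w$.

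Consider the oracle for $p_w$ that gives these answers whenever they are valid. Against this oracle, a learner aiming for error below $\bar\theta/4$ succeeds for at most $Q\tau^{-2}+1$ secrets. Averaging over its randomness shows that success probability $1/2$ for every secret requires

$$Q\tau^{-2}\ge2^{dT-1}-1.\tag{5}$$

*Part (a).* Use the relay of proposition 5.1 with $r=2$, and set $d=1$, $T=N-2$ and $\theta_0=1/2$. Then $\bar\theta=1/2$. The numbers of hidden states and of symbols per position depend only on σ. Inequality (5) gives the first claim.

For the second claim, take a noisy parity example $(z,\,w\cdot z+\eta)$. Draw $b_0$ and the records from their known laws, and define $b_*$ by (4). This produces a sample from $p_w$. Run the learner on such samples, and suppose that $\mathrm{TV}(p_w,\hat p)\le1/32$.

Write ω for the skeletal sequence without $b_*$. Given ω, predict the value of $b_*$ that is more probable under $\hat p$. Under $p_w$, the joint probabilities of ω with the noiseless value and with its complement differ by $p_w(\omega)/2$. Each ω on which the prediction misses the noiseless value therefore contributes at least $p_w(\omega)/2$ to $\|p_w-\hat p\|_1$. The prediction is thus correct with probability at least $7/8$.

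Subtracting the known terms in (4), we can compute $w\cdot z$ for a uniform $z$ with probability at least $7/8$. Do this for $z$ and for $z$ with its $j$-th bit flipped. The sum of the two answers equals $w_j$ with probability at least $3/4$. Repetition and majority votes recover $w$.

*Part (b).* Use the relay of proposition 5.2 with $\gamma=\sigma^{1/4}$ and $\theta_0=1$. At most $2^{d+4}$ symbols can occur at each position. Let $T$ be the largest integer with $(1-\gamma)^{2T}>4\varepsilon$. Then $T=\Theta(\log(1/\varepsilon))$ and $\varepsilon<\bar\theta/4$. Since $2^d\ge B^{1/5}$, inequality (5) gives the claim. □

## References

M. Allahbakhshi and A. Quas. 2013. Class degree and relative maximal entropy. *Transactions of the American Mathematical Society*, 365.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC*.

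P. Chigansky and R. van Handel. 2010. A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains. *Annals of Applied Probability*, 20(6):2318–2345.

H. Finner. 1992. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4).

D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. 2015. A tail bound for read-k families of functions. *Random Structures and Algorithms*, 47(1).

N. Golowich, A. Moitra, and D. Rohatgi. 2022a. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

N. Golowich, A. Moitra, and D. Rohatgi. 2022b. Learning in observable POMDPs, without computationally intractable oracles. arXiv:2206.03446.

D. Hsu, S. M. Kakade, and T. Zhang. 2012. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78:1460–1480.

T. Kaijser. 1975. A limit theorem for partially observed Markov chains. *Annals of Probability*, 3(4).

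S. M. Kakade, A. Krishnamurthy, G. Mahajan, and C. Zhang. 2023. Learning hidden Markov models using conditional samples. In *Proceedings of COLT*.

M. Kearns. 1998. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6).

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. 1994. On the learnability of discrete distributions. In *Proceedings of STOC*.

J. Lember and J. Sova. 2021. Exponential forgetting of smoothing distributions for pairwise Markov models. arXiv:2103.05474.

A. Liu and A. Moitra. 2025. Model stealing for any low-rank language model. In *Proceedings of STOC*.

E. Mossel and S. Roch. 2006. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 16(2).

J. Propp and D. Wilson. 1996. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9.

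P. Rebeschini and R. van Handel. 2015. Phase transitions in nonlinear filtering. *Electronic Journal of Probability*, 20.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. 2018. Prediction with a short memory. In *Proceedings of STOC*.

K. Stratos, A. M. Rush, S. B. Cohen, and M. Collins. 2013. Spectral learning of refinement HMMs. In *Proceedings of CoNLL*, pages 56–64.

N. F. Travers. 2014. Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition. *Stochastic Processes and their Applications*, 124.

R. van Handel. 2009. Observability and nonlinear filtering. *Probability Theory and Related Fields*, 145.
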